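\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\IO}{\mathrm{IO}}
\newcommand{\MIO}{\mathrm{MIO}}
\newcommand{\DIO}{\mathrm{DIO}}
\newcommand{\DIIO}{\mathrm{DIIO}}

\begin{document}

\title{One-Shot Coherence Distillation: Incoherent Operations Come Within $1+o(1)$ Bits of the Hypothesis-Testing Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Liu, Yuan, Chitambar and Winter bounded the one-shot distillable coherence under incoherent operations (IO) by smooth min-entropies. Their two bounds have different smoothing parameters, and the lower one has a correction that diverges as the error tends to zero. We prove that, for every finite-dimensional state and every error $0\le\varepsilon<1$, IO distills at least $C-1-4\cdot2^{-C/3}$ bits. Here $C$ is the hypothesis-testing relative entropy of coherence at the same error, which is an upper bound even for maximally incoherent operations (MIO). Thus IO is within $1+o(1)$ bits of MIO as the yield grows, uniformly in the state, the dimension and the error. We complement this with two lower bounds on the worst-case loss, both at zero error and arbitrarily large yield. For protocols that choose their hash function independently of the input, as ours does, the constant of one bit is optimal. For unrestricted IO, explicit states of rank two lose at least $\log_2(6/5)-o(1)$ bits, so the gap to MIO does not vanish. We also obtain the zero-error distillation rate of every mixed state under IO.
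\end{abstract}

\section{Introduction}
\label{sec:intro}

In the resource theory of coherence \cite{Aberg,BCP}, the free states are those that are diagonal in a fixed basis. Distillation is the task of converting a given state $\rho$ into a maximally coherent state $\ket{\Psi_M}=M^{-1/2}\sum_{k=1}^M\ket{k}$ with $M$ as large as possible. The answer may depend on which operations are free. The principal candidates are the maximally incoherent operations (MIO) \cite{Aberg}, the dephasing-covariant operations (DIO) \cite{CG,MS} and the incoherent operations (IO) \cite{BCP}.

For many copies and vanishing error, all three classes achieve the relative entropy of coherence \cite{WY,RFWA}. For a single copy, Regula \emph{et al.}~\cite{RFWA} expressed the yield under MIO and DIO as a semidefinite program, and showed that IO attains it on pure states. For mixed states, Zhao \emph{et al.}~\cite[Thms.~4 and~7]{ZLYCW} proved
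\begin{equation}
\label{eq:old}
C_{\min}^{\varepsilon/2-\eta}(\rho)-2\log\frac1\eta
\le C^\varepsilon_{d,\IO}(\rho)
\le C_{\min}^{\sqrt{\varepsilon(2-\varepsilon)}}(\rho),
\qquad 0<\eta<\frac{\varepsilon}{2},
\end{equation}
by turning privacy amplification into a distillation protocol. Hayashi, Fang and Wang \cite{HFW} made the link with randomness extraction exact. They deduced that, on $n$ copies and at a fixed error $0<\varepsilon<1$, the three classes agree up to $O(\log n)$. The analysis of universal hashing has since been sharpened further \cite{RT,RC}. Lin, Li and Fang \cite{LLF} determined the zero-error rate and, in a wide range of cases, the reliability function, but only under MIO and DIO. For IO, Zhu, Hayashi and Chen \cite{ZHC} gave an upper bound on the zero-error rate and attained it on pure states.

In this paper we compare IO and MIO at the \emph{same} error, zero included, and study the constant that separates them. Let $\log N$ be the hypothesis-testing upper bound on the yield. We show that IO achieves $M=N/2-O(N^{2/3})$. The factor $1/2$ is optimal at zero error among \emph{oblivious} protocols, which select a hash function independently of the input. This class contains the privacy amplification protocols of \cite{ZLYCW,HFW}. For unrestricted IO we show that no factor above $5/6$ is possible in general. Table~\ref{tab} collects these statements.

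Our protocol does not extract an approximately uniform key. It uses a random partition of the basis into $M$ parts, each of which determines the input vector exactly. By duality, the existence of such a protocol reduces to partitioning a set of vectors so that a sum of traces of inverse matrices is small. We solve this problem with the multivariate barrier method of Marcus, Spielman and Srivastava \cite{MSS}, run in the direction of the lower barrier of \cite{BSS}. The polynomials we use are relatives of those of Leake and Ravichandran \cite{LR}, and weighting subsets by determinants to control an inverse is familiar from volume sampling \cite{AB,NST}. Following one barrier point gives $M\approx N/4$. To reach the optimal factor we follow two points at once, and use one of them to keep the roots far from the other.

Section~\ref{sec:prelim} fixes the definitions and recalls distillation under MIO and DIO. Section~\ref{sec:io} proves the main theorem and compares it with Eq.~\eqref{eq:old}. Section~\ref{sec:gap} shows how much loss is unavoidable. Section~\ref{sec:asymptotic} treats many copies, and Section~\ref{sec:discussion} lists what remains open.

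\begin{table}[t]
\centering
\caption{Worst-case loss relative to MIO at equal error, as the yield tends to infinity}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Operations & Loss in bits & Reference\\
\hline
DIO, any error & $0$ & \cite{RFWA}\\
IO, any error & at most $1$ & Theorem~\ref{thm:main}\\
IO, zero error & at least $\log(6/5)$ & Theorem~\ref{thm:tetra}\\
Oblivious IO, zero error & exactly $1$ & Theorem~\ref{thm:oblivious}\\
\hline
\end{tabular}
\end{table}

\section{Coherence Distillation}
\label{sec:prelim}

\subsection{Classes of incoherent operations}

All spaces are finite-dimensional, logarithms are binary, and $[d]=\{1,\dots,d\}$. We write $\Delta$ for dephasing in the basis $\{\ket{x}\}$ and $\mathcal I$ for the set of diagonal states. A \emph{test} is an operator $W$ with $0\le W\le I$.

A channel $\Lambda$ is in MIO if $\Lambda(\mathcal I)\subseteq\mathcal I$, and in DIO if $\Lambda\circ\Delta=\Delta\circ\Lambda$. It is in IO if it has Kraus operators with at most one nonzero entry in each column. When the output space is $\CC^M$, this means that
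\begin{equation}
\label{eq:kraus}
K_\alpha=\sum_{k=1}^M\ket{k}\bra{a_{\alpha,k}},
\qquad a_{\alpha,k}\text{ supported on }f_\alpha^{-1}(k),
\end{equation}
for some functions $f_\alpha:[d]\to[M]$, which we call hash functions. As in \cite{ZLYCW}, we set $\DIIO=\IO\cap\DIO$.

Follow an IO by a uniformly random cyclic shift of the output basis. The resulting IO $\Lambda'$ satisfies $\Delta\Lambda'(X)=(\Tr X)I/M$ and $\Lambda'\Delta=\Delta\Lambda'\Delta$, so it lies in DIIO. Its output has the same overlap with $\Psi_M$ as before. Hence IO and DIIO are equally good for distillation (compare \cite[Sec.~VII]{ZLYCW}).

\subsection{One-shot distillation under MIO and DIO}

\begin{definition}
For a class $\mathcal O$ and $0\le\varepsilon<1$, let $C^\varepsilon_{d,\mathcal O}(\rho)$ be the largest $\log M$ such that some $\Lambda\in\mathcal O$ with output space $\CC^M$ satisfies $\Tr\Lambda(\rho)\Psi_M\ge1-\varepsilon$.
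\end{definition}

The hypothesis-testing relative entropy of coherence is
\begin{equation}
\label{eq:CH}
C_H^\varepsilon(\rho)=\min_{\delta\in\mathcal I}D_H^\varepsilon(\rho\|\delta)
=-\log\min\Big\{\max_xW_{xx}:\ 0\le W\le I,\ \Tr\rho W\ge1-\varepsilon\Big\}.
\end{equation}
Here $2^{-D_H^\varepsilon(\rho\|\delta)}$ is the least value of $\Tr\delta W$ over the same tests, and the second equality is the minimax theorem.

If $\Lambda\in\MIO$, then $W=\Lambda^*(\Psi_M)$ is a test with all diagonal entries equal to $1/M$. Conversely, for $M\ge2$, every such test arises from the DIO channel
\[
X\longmapsto(\Tr WX)\,\Psi_M+\big(\Tr(I-W)X\big)\frac{I-\Psi_M}{M-1}.
\]
This is the characterization of \cite{RFWA}, and it gives $C^\varepsilon_{d,\DIO}=C^\varepsilon_{d,\MIO}\le C_H^\varepsilon$. At large yields the last inequality is almost an equality. We include a proof; related estimates appear in \cite{LLF}.

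\begin{lemma}
\label{lem:pad}
If $N=2^{C_H^\varepsilon(\rho)}\ge3$, then $C^\varepsilon_{d,\MIO}(\rho)\ge\log(\lfloor N\rfloor-1)$.
\end{lemma}

\begin{proof}
Let $M=\lfloor N\rfloor-1$ and let $W$ be optimal in Eq.~\eqref{eq:CH}, so that $w_x:=W_{xx}\le1/(M+1)$. For a diagonal $D$ with entries in $[0,1/M]$, the operator $W'=W+(I-W)D(I-W)$ satisfies $W\le W'\le I$. Its diagonal is constantly $1/M$ if
\[
(1-w_x)^2D_x=\frac1M-w_x-\sum_{y\ne x}|W_{xy}|^2D_y\qquad\text{for all }x.
\]
Since $\sum_y|W_{xy}|^2\le w_x$ and $M\ge2$, the right-hand side lies in $[0,(1-w_x)^2/M]$. Brouwer's theorem therefore provides a solution in $[0,1/M]^d$.
\end{proof}

\section{One-Shot Distillation under IO}
\label{sec:io}

For real $N\ge1$, put
\begin{equation}
\label{eq:m}
m(N)=\max\Big\{\frac N4,\ \frac{N-(2N)^{2/3}}{2}\Big\}.
\end{equation}
The second term is the larger one exactly when $N>32$.

\begin{theorem}
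\label{thm:main}
Let $W$ be a test with $W_{xx}\le1/N$ for all $x$, and let $M\le m(N)$ be a positive integer. Then some $\Lambda\in\DIIO$ satisfies $\Lambda^*(\Psi_M)\ge W$. Consequently, for every state $\rho$ and every $0\le\varepsilon<1$,
\begin{equation}
\label{eq:main}
C_H^\varepsilon(\rho)-1-4\cdot2^{-C_H^\varepsilon(\rho)/3}
\le C^\varepsilon_{d,\DIIO}(\rho)=C^\varepsilon_{d,\IO}(\rho)
\le C^\varepsilon_{d,\MIO}(\rho)\le C_H^\varepsilon(\rho).
\end{equation}
\end{theorem}

The channel depends only on $W$ and $M$, so it serves all states with $\Tr\rho W\ge1-\varepsilon$ simultaneously. The proof occupies the next three subsections.

\subsection{A partition lemma with two barrier points}

Let $p$ be a real polynomial on the Hermitian $n\times n$ matrices, and write $\partial_B$ for the derivative in the direction $B$. Call $p$ \emph{stable} if, for every Hermitian $X$ and all $B_1,\dots,B_l\ge0$, the polynomial $t\mapsto p(X+\sum_jt_jB_j)$ either vanishes identically or has no zero with all $\operatorname{Im}t_j>0$. We say that $X$ is \emph{above the roots} of $p$ if $p(X+Y)>0$ for all $Y\ge0$. At such a point we define the barrier function
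\[
\Phi_p^B(X)=\partial_B\log p(X).
\]
We use three known facts.
\begin{enumerate}
\item[(S1)] The determinant is stable \cite[Prop.~2.4]{BB}, and hence so are its powers.
\item[(S2)] If $p$ is stable, $A\ge0$ and $c>0$, then $(1+c\partial_A)p$ is stable. To see this, give the direction $A$ a variable of its own. Apply \cite[Cor.~3.8]{MSS} after reflecting and rescaling the variables, and then set the new variable to zero \cite[Prop.~3.9]{MSS}.
\item[(S3)] If $X$ is above the roots of a stable $p$ and $A,B\ge0$, then $t\mapsto\Phi_p^B(X+tA)$ is nonincreasing and convex for $t\ge0$. This is \cite[Lemma~5.7]{MSS}, applied to $p(X+t_1B+t_2A)$.
\end{enumerate}
In the situation of (S3), the roots $-\mu_j$ of $t\mapsto p(X+tA)$ are real and negative, and $\Phi_p^A(X)=\sum_j1/\mu_j\ge0$.

The next lemma is a lower-barrier counterpart of \cite[Lemma~5.10]{MSS}. Its parameter $h$ lets us use separate information about the nearest root.

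\begin{lemma}
\label{lem:step}
Let $p$ be stable, $A\ge0$, $c,z>0$ and $h\ge0$. Suppose that $X^+=X+A/z$ is above the roots of $p$, that each root $-\mu_j$ of $t\mapsto p(X^++tA)$ satisfies $1/\mu_j\le h$, and that
\begin{equation}
\label{eq:stepcond}
\Phi_p^A(X^+)+h+\frac1c\le z.
\end{equation}
Then $X$ is above the roots of $q=(1+c\partial_A)p$, and $\Phi_q^B(X)\le\Phi_p^B(X^+)$ for every $B\ge0$. The hypothesis on the roots always holds with $h=\Phi_p^A(X^+)$.
\end{lemma}

\begin{proof}
For $Y\ge0$, (S3) gives $\Phi_p^A(X^++Y)<z$. All roots of $t\mapsto p(X^++Y+tA)$ therefore lie below $-1/z$, and so $p(X+Y)>0$. Thus $X$ is above the roots of $p$, and also of $q=p\,(1+c\Phi_p^A)$.

By Eq.~\eqref{eq:stepcond}, we have $h<z$ and
\[
\Phi_p^A(X)=\sum_j\frac1{\mu_j-1/z}\le\frac{\Phi_p^A(X^+)}{1-h/z}\le z-\frac1c.
\]
Using $\partial_B\Phi_p^A=\partial_A\Phi_p^B\le0$, and then the convexity in (S3), we obtain
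\[
\Phi_q^B(X)=\Phi_p^B(X)+\frac{\partial_A\Phi_p^B(X)}{1/c+\Phi_p^A(X)}
\le\Phi_p^B(X)+\frac1z\,\partial_A\Phi_p^B(X)\le\Phi_p^B(X^+).
\]
The last assertion follows from $1/\mu_j\le\sum_i1/\mu_i$.
\end{proof}

Now fix vectors $u_1,\dots,u_d\in\CC^n$ and a matrix $J_0\ge0$ such that $J_0+\sum_xu_xu_x^\dagger$ is invertible. For $z\in(0,\infty)^d$, let
\[
J(z)=J_0+\sum_x\frac{u_xu_x^\dagger}{z_x},\qquad g_x(z)=u_x^\dagger J(z)^{-1}u_x.
\]
Inequalities between vectors in $\mathbb R^d$ are understood entrywise.

\begin{proposition}
\label{prop:partition}
Let $M$ be a positive integer, and suppose that $z\in(0,\infty)^d$ satisfies one of the following conditions.
\begin{enumerate}
\item[(A)] $2Mg_x(z)<z_x$ for all $x$.
\item[(B)] There are $z'\ge z$ and $0<\eta<1$ such that, for all $x$,
\[
2Mg_x(z')<(1-\eta)z'_x,\qquad Mg_x(z)+\frac{g_x(z')}{\eta}<z_x.
\]
\end{enumerate}
Then for every $B\ge0$ there are $\omega>0$ and $f:[d]\to[M]$ such that the matrices $J_{f,k}=J_0+\omega\sum_{x:f(x)=k}u_xu_x^\dagger$ are all invertible and
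\[
\frac1M\sum_{k=1}^M\Tr BJ_{f,k}^{-1}\le\Tr BJ(z)^{-1}.
\]
\end{proposition}

\begin{proof}
Write $A_x=u_xu_x^\dagger$. For uniformly random $f:[d]\to[M]$ and $0\le i\le d$, set
\[
p_i(X)=\mathbb E_f\prod_{k=1}^M\det\Big(X+\omega\sum_{x\le i:\,f(x)=k}A_x\Big).
\]
The determinant is affine in rank-one directions, so $p_i=(1+c\partial_{A_i})p_{i-1}$ with $c=\omega/M$. Also $p_0=\det^M$. By (S1) and (S2), every $p_i$ is stable. We take $\omega$ large. Then $1/c$ is absorbed by the strict inequalities in (A) or (B) whenever we check Eq.~\eqref{eq:stepcond} below.

Put $X_i=J_0+\sum_{x>i}A_x/z_x$. We claim that $X_i$ is above the roots of $p_i$, and that
\begin{equation}
\label{eq:inv}
\Phi_{p_i}^C(X_i)\le M\Tr CJ(z)^{-1}\qquad\text{for all }C\ge0.
\end{equation}
For $i=0$ this holds with equality, since $X_0=J(z)>0$. If it holds for $i-1$, then $\Phi_{p_{i-1}}^{A_i}(X_{i-1})\le Mg_i(z)$. Under (A), Lemma~\ref{lem:step} with $h=Mg_i(z)$ completes the induction step.

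Under (B), we first follow the auxiliary points
\[
X_i'=J_0-\eta J(z')+\sum_{x>i}\frac{A_x}{z_x'}.
\]
Here $X_0'=(1-\eta)J(z')>0$. The induction just given applies with $h=Mg_i(z')/(1-\eta)$, by the first inequality in (B). It shows that $X_i'$ is above the roots of $p_i$ for every $i$.

We return to the points $X_i$. Since $z\le z'$, we have $X_{i-1}\ge X_{i-1}'+\eta J(z')$. Moreover, $A_i\le g_i(z')J(z')$. Therefore
\[
X_{i-1}-\mu A_i\ge X_{i-1}'\qquad\text{whenever }\mu\ge0\text{ and }\mu\,g_i(z')\le\eta,
\]
and $p_{i-1}$ does not vanish at any of these points. So every root $-\mu$ of $t\mapsto p_{i-1}(X_{i-1}+tA_i)$ satisfies $1/\mu\le g_i(z')/\eta$. We can now apply Lemma~\ref{lem:step} with $h=g_i(z')/\eta$, by the second inequality in (B). This proves the claim in both cases.

Finally, $X_d=J_0$. Let $\pi_f=\prod_k\det J_{f,k}\ge0$, so that $\mathbb E_f\pi_f=p_d(J_0)>0$. Each product of determinants has a nonnegative derivative in the direction $B$. Discarding the terms with $\pi_f=0$ and using Eq.~\eqref{eq:inv} gives
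\[
\mathbb E_f\Big[\mathbf 1_{\pi_f>0}\,\pi_f\sum_k\Tr BJ_{f,k}^{-1}\Big]
\le\partial_Bp_d(J_0)\le M\Tr BJ(z)^{-1}\cdot\mathbb E_f\pi_f.
\]
Hence some $f$ with $\pi_f>0$ satisfies the required bound.
\end{proof}

\subsection{Right inverses with disjoint supports}

Let $V:\CC^r\to\CC^d$ be an isometry and $P=VV^\dagger$. A \emph{system of right inverses} for $f:[d]\to[M]$ consists of $d\times r$ matrices $L_1,\dots,L_M$ such that $V^\dagger L_k=I$ and the rows of $L_k$ outside $f^{-1}(k)$ vanish.

\begin{proposition}
\label{prop:inverses}
Suppose that $P_{xx}\le1/N$ for all $x$, and that $1\le M\le m(N)$. Then there is a probability distribution $(\nu_f)$ on functions $f:[d]\to[M]$, with a system of right inverses $(L_{f,k})_k$ for each $f$ in its support, such that
\begin{equation}
\label{eq:G}
G_0:=\sum_f\frac{\nu_f}{M}\sum_{k=1}^ML_{f,k}L_{f,k}^\dagger\le I.
\end{equation}
\end{proposition}

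\begin{proof}
\emph{Step 1: duality.} Let $\mathcal G$ be the set of Hermitian matrices that dominate some $G_0$ of the form in Eq.~\eqref{eq:G}. This set is convex: two systems for the same $f$ can be averaged, and $L\mapsto LL^\dagger$ is operator convex. It is also closed. Given a convergent sequence in $\mathcal G$, pass to a subsequence along which each $\nu_f$ converges. The systems with a positive limiting weight stay bounded, and the others can be dropped.

We will show that for every $\sigma\ge0$ and $\zeta>0$ there is a system of right inverses with
\begin{equation}
\label{eq:dual}
\frac1M\sum_k\Tr\sigma L_kL_k^\dagger\le\Tr\sigma+d\zeta.
\end{equation}
This suffices. It shows that $\mathcal G$ is nonempty. If $I\notin\mathcal G$, some Hermitian $\sigma$ satisfies $\Tr\sigma<\inf_{G\in\mathcal G}\Tr\sigma G$. Since $\mathcal G$ is closed under adding positive matrices, $\sigma\ge0$, and this contradicts Eq.~\eqref{eq:dual} for small $\zeta$.

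\emph{Step 2: the vectors.} On $\CC^r\oplus\CC^d$, take
\[
u_x=V^\dagger\ket x\oplus\sqrt\sigma\ket x,\qquad J_0=0\oplus I,\qquad B=I\oplus0.
\]
If $CC^\dagger$ is invertible, then $y^\dagger(CC^\dagger)^{-1}y=\min\{\|c\|^2:Cc=y\}$. In our case this reads
\begin{equation}
\label{eq:var}
y^\dagger J(z)^{-1}y=\min\Big\{\sum_xz_x|a_x|^2+\|b\|^2:\ y=V^\dagger a\oplus(\sqrt\sigma\,a+b)\Big\}.
\end{equation}
The constraint can be met for every $y$, so $J(z)$ is indeed invertible. The same formula holds for an invertible $J_{f,k}$, with $z_x=1/\omega$ and with $a$ supported on $f^{-1}(k)$.

Define
\[
s_x=\bra x(I-P)\sigma(I-P)\ket x+\zeta,\qquad\Gamma_{xy}=|P_{xy}|^2.
\]
Then $\|s\|_1=\Tr(I-P)\sigma+d\zeta$. The matrix $\Gamma$ is nonnegative and symmetric, with column sums $P_{yy}\le1/N$. For $0<\kappa<N$, the Neumann series shows that $(I-\kappa\Gamma)^{-1}$ is entrywise nonnegative and has $\ell_1$ operator norm at most $(1-\kappa/N)^{-1}$.

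In Eq.~\eqref{eq:var}, take $y=u_x$, $a=P\ket x$ and $b=\sqrt\sigma(I-P)\ket x$. This gives
\begin{equation}
\label{eq:g}
g_x(z)<(s+\Gamma z)_x.
\end{equation}
Next take $y=\ket i\oplus0$, $a=V\ket i$ and $b=-\sqrt\sigma\,a$, and sum over $i\in[r]$. This gives
\begin{equation}
\label{eq:cost}
\Tr BJ(z)^{-1}\le\Tr P\sigma+\frac{\|z\|_1}{N}.
\end{equation}

\emph{Step 3: the weights.} We find $z$ that satisfies (A) or (B) together with
\begin{equation}
\label{eq:budget}
\|z\|_1\le N\|s\|_1.
\end{equation}
If $N\le32$, then $M\le N/4$. Let $z$ solve $z=2M(s+\Gamma z)$. Condition (A) follows from Eq.~\eqref{eq:g}, and $\|z\|_1\le4M\|s\|_1\le N\|s\|_1$.

If $N>32$, put
\[
\gamma=(4/N)^{1/3}<\tfrac12,\qquad m=m(N)=\tfrac N2(1-\gamma),\qquad\eta=\tfrac\gamma2,\qquad\kappa=\frac{2m}{1-\eta}.
\]
Then $1-\kappa/N=\eta/(1-\eta)\ge\eta$. Define positive vectors $z'$ and $z$ by
\[
z'=\kappa(s+\Gamma z'),\qquad z=m(s+\Gamma z)+\frac{z'}{\kappa\eta}.
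\]
Both inequalities in (B) follow from Eq.~\eqref{eq:g} and $M\le m$. To see that $z\le z'$, note that $m\eta=(1-\gamma)/\gamma^2>1$, so $m+1/\eta<2m<\kappa$. Hence
\[
(I-m\Gamma)(z'-z)=\Big(1-\frac{m+1/\eta}{\kappa}\Big)z'\ge0,
\]
and we may apply $(I-m\Gamma)^{-1}$. Lastly, $\|z'\|_1/(\kappa\eta)\le\|s\|_1/\eta^2=N\gamma\|s\|_1$. Therefore
\[
\|z\|_1\le\frac{m+N\gamma}{1-m/N}\,\|s\|_1=N\|s\|_1,
\]
which is Eq.~\eqref{eq:budget}.

\emph{Step 4: conclusion.} By Proposition~\ref{prop:partition} and Eqs.~\eqref{eq:cost} and \eqref{eq:budget}, some $f$ satisfies $\frac1M\sum_k\Tr BJ_{f,k}^{-1}\le\Tr\sigma+d\zeta$. Let the $i$th column of $L_k$ be the minimizing vector $a$ in Eq.~\eqref{eq:var} for $J_{f,k}$ and $y=\ket i\oplus0$. This vector is supported on $f^{-1}(k)$, and it satisfies $V^\dagger a=\ket i$ and $\|b\|^2=a^\dagger\sigma a$. So $(L_k)_k$ is a system of right inverses with $\Tr\sigma L_kL_k^\dagger\le\Tr BJ_{f,k}^{-1}$. This proves Eq.~\eqref{eq:dual}.
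\end{proof}

\subsection{The protocol}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $W=P=VV^\dagger$ is a projector. With the data of Proposition~\ref{prop:inverses}, define
\begin{equation}
\label{eq:protocol}
K_{f,i}=\sqrt{\frac{\nu_f}{M}}\sum_{k=1}^M\ket k\bra iL_{f,k}^\dagger\quad(i\in[r]),
\qquad K'_x=\ket1\bra x\sqrt{I-G_0}\quad(x\in[d]).
\end{equation}
These operators have the form \eqref{eq:kraus}, and $\sum K_{f,i}^\dagger K_{f,i}+\sum K_x'^\dagger K_x'=I$. They therefore define an IO $\Lambda$. Since $L_{f,k}^\dagger V=I$, every $\theta\in\CC^r$ satisfies
\[
K_{f,i}V\ket\theta=\sqrt{\nu_f}\,\langle i|\theta\rangle\,\ket{\Psi_M}.
\]
The squared norms of these vectors sum to $\|\theta\|^2$. Hence the test $\Lambda^*(\Psi_M)$ acts as the identity on the range of $P$, and so $\Lambda^*(\Psi_M)\ge P$.

Now let $W$ be any test on $\CC^{d_0}$ with $W_{xx}\le1/N$. The vectors $v_x=\sqrt W\ket x$ satisfy $\|v_x\|^2\le1/N$ and $\sum_xv_xv_x^\dagger=W$. Splitting the spectral decomposition of $I-W$ into small pieces, we add vectors $v_{d_0+1},\dots,v_d$ of squared norm at most $1/N$ so that $\sum_{x\le d}v_xv_x^\dagger=I$. Then $V=\sum_x\ket x\bra{v_x}$ is an isometry. The projector $P=VV^\dagger$ has diagonal at most $1/N$, and its upper left block is $W$. The inclusion $\CC^{d_0}\subseteq\CC^d$ followed by the channel above is an IO with $\Lambda^*(\Psi_M)\ge W$. A random cyclic shift puts it in DIIO.

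In Eq.~\eqref{eq:main}, only the first inequality remains. Let $N=2^{C_H^\varepsilon(\rho)}$ and $t=N^{-1/3}$. If $N\le8$, the left-hand side is not positive. Otherwise, apply the first part to an optimal test in Eq.~\eqref{eq:CH}, with $M=\lfloor m(N)\rfloor\ge m(N)-1$. Then
\[
\log N-1-\log M\le
\begin{cases}
1-\log(1-4t^3),&32^{-1/3}\le t\le\frac12,\\
-\log(1-4^{1/3}t-2t^3),&0\le t\le32^{-1/3}.
\end{cases}
\]
Both expressions are convex in $t$, so it is enough to compare them with $4t$ at the endpoints. There is equality at $t=0$ and $t=\frac12$. At $t=32^{-1/3}$ both equal $\log(16/7)<1.2<4t$.
\end{proof}

\subsection{Comparison with the min-entropy bound}

Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The quantity $C_{\min}^\alpha(\rho)$ in Eq.~\eqref{eq:old} is the supremum of $-\log\max_{\delta\in\mathcal I}F(\rho',\delta)^2$ over the possibly subnormalized states $\rho'$ with $1-F(\rho,\rho')^2\le\alpha^2$. The following comparison is of a standard type.

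\begin{lemma}
\label{lem:compare}
For $0<\eta<\sqrt\varepsilon<1$, we have $C_H^\varepsilon(\rho)\ge C_{\min}^{\sqrt\varepsilon-\eta}(\rho)-2\log(1/\eta)$.
\end{lemma}

\begin{proof}
Fix an admissible $\rho'$, let $F_0=\max_{\delta\in\mathcal I}F(\rho',\delta)$, and fix $\delta\in\mathcal I$. For $A,B\ge0$, some test $W$ satisfies $\Tr A(I-W)+\Tr BW\le\Tr\sqrt A\sqrt B$ \cite{Aud}. Taking $A=\rho'$ and $B=\eta^4\delta/F_0^2$ gives $\Tr\rho'(I-W)\le\eta^2$ and $\Tr\delta W\le F_0^2/\eta^2$.

Write $\Tr\rho(I-W)=\sin^2a$ and $\Tr\rho'(I-W)=\sin^2b$, with $a,b\in[0,\pi/2]$. Monotonicity of the fidelity gives $F(\rho,\rho')\le\cos(a-b)$. Hence $\sin a\le\sin b+|\sin(a-b)|\le\sqrt\varepsilon$, and so $D_H^\varepsilon(\rho\|\delta)\ge-\log(F_0^2/\eta^2)$.
\end{proof}

For $0<\eta<\varepsilon/2$, apply the lemma with $\eta'=\sqrt\varepsilon-\varepsilon/2+\eta\ge2\eta/\sqrt\varepsilon$. It shows that $C_H^\varepsilon(\rho)$ exceeds the lower bound in Eq.~\eqref{eq:old} by at least $\log(4/\varepsilon)$. Theorem~\ref{thm:main} thus improves that bound by at least $\log(2/\varepsilon)-4\cdot2^{-C_H^\varepsilon(\rho)/3}$, for every choice of $\eta$.

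\section{Separating IO from MIO}
\label{sec:gap}

We now ask how much of the loss in Theorem~\ref{thm:main} is necessary. Let $\rho$ have support projector $P=VV^\dagger$ of rank $r$ in $\CC^d$. A test accepts $\rho$ with certainty exactly when it dominates $P$, so
\begin{equation}
\label{eq:CH0}
C_H^0(\rho)=-\log\max_xP_{xx}.
\end{equation}
Suppose that an IO with Kraus operators \eqref{eq:kraus} maps $\rho$ to $\Psi_M$ exactly. Then the range of each $K_\alpha V$ lies in $\CC\ket{\Psi_M}$. Together with trace preservation, this gives vectors $\theta_\alpha\in\CC^r$ with
\begin{equation}
\label{eq:exact}
V^\dagger a_{\alpha,k}=\theta_\alpha\ \text{ for all }k,\qquad
M\sum_\alpha\theta_\alpha\theta_\alpha^\dagger=I,\qquad
\sum_{\alpha,k}\|a_{\alpha,k}\|^2=d.
\end{equation}

\subsection{One bit is optimal for oblivious protocols}

\begin{definition}
An IO is \emph{oblivious} on the range of $P$ if it has a representation \eqref{eq:kraus} in which, for every $f$, the probability $\nu_f=\sum_{\alpha:f_\alpha=f}\Tr K_\alpha\tau K_\alpha^\dagger$ is the same for all states $\tau$ supported on that range.
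\end{definition}

Every protocol built from a fixed or independently seeded hash function is oblivious. So is the protocol \eqref{eq:protocol}, because the operators $K'_x$ annihilate the range of $P$.

\begin{theorem}
\label{thm:oblivious}
From any state $\rho$ with $C^0_{d,\MIO}(\rho)=\log N$ and $N\ge4$, an IO that is oblivious on the support of $\rho$ distills $\Psi_{\lfloor m(N)\rfloor}$ exactly. Conversely, there is an absolute constant $c$ with the following property. For every sufficiently large integer $N$, some state $\rho$ has $C^0_{d,\MIO}(\rho)\ge\log(N-c\sqrt N)$, while an IO that is oblivious on its support can distill $\Psi_M$ exactly only if $M\le N/2+c\sqrt N$.
\end{theorem}

\begin{proof}
The first statement follows from Eq.~\eqref{eq:CH0} and the protocol \eqref{eq:protocol}.

For the converse, let $\Pi_S$ be the coordinate projector onto $S\subseteq[d]$, and put $A_S=V^\dagger\Pi_SV$. Consider an exact oblivious protocol. Fix $f$ with $\nu_f>0$, and let $S_k=f^{-1}(k)$ and $Q_{f,k}=\sum_{\alpha:f_\alpha=f}a_{\alpha,k}a_{\alpha,k}^\dagger$. Obliviousness gives $\sum_kV^\dagger Q_{f,k}V=\nu_fI$, and by Eq.~\eqref{eq:exact} the summands are equal. So $V^\dagger Q_{f,k}V=\nu_fI/M$. Since $Q_{f,k}$ is supported on $S_k$, the matrix $A_{S_k}$ is invertible. As $\Pi_{S_k}VA_{S_k}^{-1}V^\dagger\Pi_{S_k}$ is a projector, we get $\Tr Q_{f,k}\ge(\nu_f/M)\Tr A_{S_k}^{-1}$. Summing over $f$ and $k$ and using Eq.~\eqref{eq:exact}, we find a partition with
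\begin{equation}
\label{eq:trinv}
\frac1M\sum_k\Tr A_{S_k}^{-1}\le d.
\end{equation}

Fix $N\ge5$ and set $d=Nr$. Let $Z$ be a $d\times r$ matrix with independent standard real Gaussian entries, and let $Z_S$ be its submatrix with rows in $S$. Take $V=Z(Z^TZ)^{-1/2}$ and $\rho=VV^\dagger/r$. Put $\xi=N^{-1/2}$. We claim that, with probability tending to one as $r\to\infty$:
\begin{enumerate}
\item[(i)] $Z^TZ\ge(1-2\xi)d\,I$, and every row of $Z$ has squared norm at most $(1+\xi)r$;
\item[(ii)] $\Tr(Z_S^TZ_S)^{-1}\ge3-|S|/r-\xi$ for every $S$ with $|S|\ge r$.
\end{enumerate}
Statement (i) follows from the convergence of the least eigenvalue of $Z^TZ/d$ to $(1-\xi)^2$ \cite{BS}, and from $\chi^2$ tail bounds.

For (ii), fix $1<\beta\le3$ and $\lambda>0$. For $|S|=\lceil\beta r\rceil$, consider $\varphi_S=\Tr(Z_S^TZ_S+\lambda rI)^{-1}$. By the Marchenko--Pastur theorem \cite{BS}, its mean converges as $r\to\infty$, and the limit increases to $1/(\beta-1)\ge3-\beta$ as $\lambda\downarrow0$. The function $s\mapsto(s^2+\lambda r)^{-1}$ is $(\lambda r)^{-3/2}$-Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $\varphi_S$ is a $\lambda^{-3/2}r^{-1}$-Lipschitz function of $Z$.

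By Gaussian concentration \cite{Led}, $\varphi_S$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2\lambda^3r^2/2)$. This survives a union bound over the $2^{Nr}$ subsets. Choosing $\lambda$ and $t$ small, we get $\Tr(Z_S^TZ_S)^{-1}\ge3-\beta-\xi/2$ for all $S$ of this size. Apply this to a finite grid of values of $\beta$ with mesh at most $\xi/2$. Since $\Tr(Z_S^TZ_S)^{-1}$ decreases as $S$ grows, (ii) follows for $|S|\le3r$. For larger $S$ it is trivial.

Fix a matrix $Z$ with these properties. By (i), $P_{xx}\le(1+\xi)/((1-2\xi)N)$. Eq.~\eqref{eq:CH0} and Lemma~\ref{lem:pad} then give the claim about MIO. Also by (i), $\Tr A_S^{-1}\ge(1-2\xi)d\,\Tr(Z_S^TZ_S)^{-1}$. Inserting this and (ii) into Eq.~\eqref{eq:trinv} gives
\[
(1-2\xi)\Big(3-\frac NM-\xi\Big)\le1.
\]
Thus $N/M\ge2-O(N^{-1/2})$.
\end{proof}

\subsection{A gap remains for unrestricted IO}

A general IO may select its hash function by measuring the input. This freedom does not close the gap.

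\begin{theorem}
\label{thm:tetra}
For every even $N\ge4$ there is a state $\rho$ of rank two on $\CC^{2N}$ with
\[
C^0_{d,\MIO}(\rho)=\log N,\qquad C^0_{d,\IO}(\rho)\le\log\frac{5N+2}{6}.
\]
\end{theorem}

\begin{proof}
Take $N/2$ copies of a regular tetrahedron inscribed in the Bloch sphere. Rotate them slightly, so that all $2N$ vertices are distinct, and let $\phi_x\in\CC^2$ be the corresponding unit vectors. Then $\sum_x\phi_x\phi_x^\dagger=NI$, so $V=N^{-1/2}\sum_x\ket x\bra{\phi_x}$ is an isometry. The projector $P=VV^\dagger$ has constant diagonal $1/N$. Thus $\rho=P/2$ has $C^0_{d,\MIO}(\rho)=\log N$.

Let $H_S=\sum_{x\in S}\phi_x\phi_x^\dagger$, which is invertible when $|S|\ge2$. We claim that, if the rotations are small enough, every eigenvalue $\lambda$ of such an $H_S$ satisfies
\begin{equation}
\label{eq:eig}
\frac1\lambda+\frac32\lambda+\frac12|S|\ge4-\frac1{4N}.
\end{equation}
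For $|S|\ge4$ this follows from $1/\lambda+3\lambda/2\ge\sqrt6$. For smaller $S$, by continuity it is enough to examine the unrotated vectors, reading $1/0$ as $+\infty$.
\begin{itemize}
\item For $|S|=2$, the spectrum is $\{1\pm1/\sqrt3\}$ or $\{0,2\}$. In both cases $1/\lambda+3\lambda/2\ge3$.
\item For $|S|=3$, the spectrum is $\{1,2\}$, $\{(3\pm\sqrt{11/3})/2\}$ or $\{0,3\}$. None of these meets the interval $(2/3,1)$, so $1/\lambda+3\lambda/2\ge5/2$.
\end{itemize}

Suppose that an IO distills $\Psi_M$ exactly. By Eq.~\eqref{eq:exact} with $d/r=N$, some $\alpha$ has $\theta_\alpha\ne0$ and $\sum_k\|a_{\alpha,k}\|^2\le NM\|\theta_\alpha\|^2$. After rescaling, we obtain a unit vector $\theta$, disjoint nonempty sets $S_1,\dots,S_M$ and coefficients $c_x$ with
\[
\sum_{x\in S_k}c_x\phi_x=\theta\ \text{ for all }k,\qquad\sum_k\sum_{x\in S_k}|c_x|^2\le M.
\]
In particular, $M\le2N$. Define
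\[
T_k=\sum_{x\in S_k}|c_x|^2+\frac32\,\theta^\dagger H_{S_k}\theta+\frac12|S_k|.
\]
Then $\sum_kT_k\le M+\frac32N+N$. If $|S_k|\ge2$, the first term of $T_k$ is at least $\theta^\dagger H_{S_k}^{-1}\theta$, so $T_k\ge4-1/(4N)$ by Eq.~\eqref{eq:eig}. If $S_k=\{x\}$, then $\theta$ is proportional to $\phi_x$ and $T_k=3$. This can happen for at most one $k$, because the Bloch vectors are distinct. Hence $4M-\frac32\le M+\frac52N$. Since $\frac52N$ is an integer, $3M\le\frac52N+1$.
\end{proof}

For a single coherent bit, by contrast, there is no gap at any error.

\begin{proposition}
For every $\Lambda\in\MIO$ with output space $\CC^2$, some $\Lambda'\in\IO$ satisfies $\Lambda'^*(\Psi_2)=\Lambda^*(\Psi_2)$.
\end{proposition}

\begin{proof}
The operator $U=2\Lambda^*(\Psi_2)-I$ is a Hermitian contraction with zero diagonal. The operators
\[
\tfrac1{\sqrt2}\big(\ket1\bra x+\ket2\bra xU\big),\qquad\tfrac1{\sqrt2}\ket2\bra x\sqrt{I-U^2},\qquad x\in[d],
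\]
therefore have the form \eqref{eq:kraus}. They define a channel $\Lambda'$ with $\Lambda'^*(\Psi_2)=\frac14(I+U)^2+\frac14(I-U^2)=\frac12(I+U)$.
\end{proof}

\section{The Many-Copy Limit}
\label{sec:asymptotic}

Theorem~\ref{thm:main} is uniform in the error, so it applies to $\rho^{\otimes n}$ along any sequence $\varepsilon_n\in[0,1)$. Whenever the MIO yield tends to infinity, the IO yield differs from it by at most $1+o(1)$. At fixed error, this sharpens the agreement up to $O(\log n)$ found in \cite{HFW}. At zero error it gives a closed formula.

\begin{corollary}
Let $P$ be the support projector of $\rho$, and let $R_0=-\log\max_xP_{xx}$. For every $n$,
\[
nR_0-1-4\cdot2^{-nR_0/3}\le C^0_{d,\IO}(\rho^{\otimes n})\le nR_0.
\]
In particular, the zero-error distillation rate of $\rho$ under IO is $R_0$.
\end{corollary}

\begin{proof}
The right-hand side of Eq.~\eqref{eq:CH0} is additive under tensor products. Now apply Eq.~\eqref{eq:main}.
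\end{proof}

The upper bound of \cite{ZHC} is thus tight for all states, and IO attains the zero-error rate found for MIO and DIO in \cite{LLF}.

Error exponents transfer in the same way. Let $e_{\mathcal O}(\rho,M)$ be the least error with which $\mathcal O$ distills $\Psi_M$ from $\rho$. Applying Theorem~\ref{thm:main} to the test of an optimal MIO gives
\[
e_{\MIO}(\rho,M)\le e_{\IO}(\rho,M)\le e_{\MIO}(\rho,M')\qquad\text{whenever }M\le m(M').
\]
Hence IO and MIO have the same reliability function at every rate where that of MIO is continuous. At such rates, the formulas of \cite{LLF} also hold for IO.

\section{Discussion}
\label{sec:discussion}

We have shown that one-shot distillation under IO is governed by the hypothesis-testing relative entropy of coherence at the same error, up to $1+o(1)$ bits. The loss cannot be reduced to $o(1)$ for all states. At zero error it cannot be reduced below one bit unless the hash function is allowed to depend on the input.

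We have not determined the worst-case asymptotic loss of unrestricted IO. It lies between $\log(6/5)$ and $1$, and by Theorem~\ref{thm:oblivious} any better upper bound requires protocols that are not oblivious. Our lower bounds concern zero error and specially chosen states. They leave open whether the gap vanishes for $\rho^{\otimes n}$ at a fixed positive error. Finally, the protocol comes from an existence argument, and we do not know whether it can be found or implemented efficiently.

\begin{thebibliography}{99}

\bibitem{Aberg} J.~\AA berg, ``Quantifying superposition,'' arXiv:quant-ph/0612146.

\bibitem{BCP} T.~Baumgratz, M.~Cramer, and M.~B. Plenio, ``Quantifying coherence,'' \emph{Phys. Rev. Lett.} 113, 140401 (2014).

\bibitem{CG} E.~Chitambar and G.~Gour, ``Critical examination of incoherent operations and a physically consistent resource theory of quantum coherence,'' \emph{Phys. Rev. Lett.} 117, 030401 (2016).

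\bibitem{MS} I.~Marvian and R.~W. Spekkens, ``How to quantify coherence: Distinguishing speakable and unspeakable notions,'' \emph{Phys. Rev. A} 94, 052324 (2016).

\bibitem{WY} A.~Winter and D.~Yang, ``Operational resource theory of coherence,'' \emph{Phys. Rev. Lett.} 116, 120404 (2016).

\bibitem{RFWA} B.~Regula, K.~Fang, X.~Wang, and G.~Adesso, ``One-shot coherence distillation,'' \emph{Phys. Rev. Lett.} 121, 010401 (2018).

\bibitem{ZLYCW} Q.~Zhao, Y.~Liu, X.~Yuan, E.~Chitambar, and A.~Winter, ``One-shot coherence distillation: Towards completing the picture,'' \emph{IEEE Trans. Inf. Theory} 65, 6441 (2019), arXiv:1808.01885.

\bibitem{HFW} M.~Hayashi, K.~Fang, and K.~Wang, ``Finite block length analysis on quantum coherence distillation and incoherent randomness extraction,'' arXiv:2002.12004.

\bibitem{RT} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493.

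\bibitem{RC} B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270.

\bibitem{LLF} Z.~Lin, K.~Li, and K.~Fang, ``Finite-blocklength and exponential analyses for universal entanglement and coherence distillation under various free operations,'' arXiv:2601.10190.

\bibitem{ZHC} H.~Zhu, M.~Hayashi, and L.~Chen, ``Coherence and entanglement measures based on R\'enyi relative entropies,'' arXiv:1706.00390.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.} 182, 327 (2015). Numbering as in arXiv:1306.3969.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.} 41, 1704 (2012).

\bibitem{LR} J.~Leake and M.~Ravichandran, ``Mixed determinants and the Kadison--Singer problem,'' arXiv:1609.04195.

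\bibitem{AB} H.~Avron and C.~Boutsidis, ``Faster subset selection for matrices and applications,'' \emph{SIAM J. Matrix Anal. Appl.} 34, 1464 (2013).

\bibitem{NST} A.~Nikolov, M.~Singh, and U.~Tantipongpipat, ``Proportional volume sampling and approximation algorithms for A-optimal design,'' in \emph{Proc. SODA}, 2019.

\bibitem{BB} J.~Borcea and P.~Br\"and\'en, ``Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products,'' \emph{Duke Math. J.} 143, 205 (2008).

\bibitem{Aud} K.~M.~R. Audenaert \emph{et al.}, ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.} 98, 160501 (2007).

\bibitem{BS} Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{Led} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

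\end{thebibliography}

\end{document}
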